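\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Uad}{U_{\textup{ad}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{A sharp local criterion for inactive constraints in joint Tikhonov and Lavrentiev regularization of Poisson control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz and R\"osch proved that pointwise control and state constraints stay inactive under Tikhonov regularization if the exact solution has no active constraint anywhere and satisfies a source condition. We replace these hypotheses by a local criterion for distributed control of the Poisson equation on a Lipschitz domain $D\subset\RR^N$, $N=2,3$, with a Slater point. Let the exact control $\bar u$ and its upper bound $b$ be continuous at $x_0\in\overline D$, and let all constraints be strictly inactive near $x_0$. For exact data, they stay inactive near $x_0$ for all small Tikhonov and Lavrentiev parameters $\alpha,\lambda$ if $\Gamma(x_0)\bar u(x_0)<b(x_0)$, and they do not if $\Gamma(x_0)\bar u(x_0)>b(x_0)$. The factor $\Gamma$ equals $1$ in $D$, equals $1+e^{-3\pi/4}/\sqrt2$ on $C^1$ parts of the boundary, and is always less than $2$. No source condition, attainability or coupling of $\alpha$ and $\lambda$ is needed. At interior points the admissible noise level has the exact order $\alpha^{(4+N)/8}$. For general operators we estimate the total error in the presence of active constraints, under a Slater and a projected source condition.
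\end{abstract}

\section{Introduction}

This paper deals with a least squares problem under pointwise bounds, which arises in optimal control as well as in the identification of sources. The unknown belongs to $U=L^2(D)$, where $D\subset\RR^N$, $N\in\{2,3\}$, is a bounded domain. It is observed through a bounded linear operator $S$ with values in a Hilbert space $Y$. Given $y_d\in Y$, a subdomain $D'\subset D$ and bounds $b\in L^\infty(D)$, $\psi\in L^\infty(D')$, the problem reads
\begin{equation}\label{eq:P}\tag{$P$}
\min\norm{Su-y_d}^2\quad\text{s.t.}\quad 0\le u\le b\ \text{ on }D,\qquad Su\le\psi\ \text{ on }D'.
\end{equation}
We write $\bar u$ for a solution. Our main example is the \emph{Poisson problem}: $D$ is Lipschitz, $Y=L^2(D)$, and $y=Su$ solves
\[
-\Delta y=u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D.
\]

Problem \eqref{eq:P} is in general unstable, and the multiplier of the state constraint may be a measure. A Tikhonov term addresses the first difficulty and a Lavrentiev term \cite{MRT} the second. For data with $\norm{y^\delta-y_d}\le\delta$ this leads to
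\begin{equation}\label{eq:Preg}\tag{$P_\alpha^{\lambda,\delta}$}
\min\norm{Su-y^\delta}^2+\alpha\norm u^2\quad\text{s.t.}\quad 0\le u\le b\ \text{ on }D,\quad \lambda u+Su\le\psi\ \text{ on }D',
\end{equation}
with solution $u_\alpha^{\lambda,\delta}$. We ask whether a constraint that is inactive for $\bar u$ is also inactive for $u_\alpha^{\lambda,\delta}$.

Lorenz and R\"osch \cite[Theorem 4.1]{LR} gave a positive answer for smoothing operators with dense range, assuming that
\begin{equation}\label{eq:LR}
\tau<\bar u<b-\tau\ \text{ on }D,\qquad S\bar u<\psi-\tau\ \text{ on }D',\qquad \bar u=S^*w
\end{equation}
for some $\tau>0$ and $w\in Y$. Under these hypotheses they also treated noise $\delta=o(\alpha)$, and they bounded the total error for exact data by $O(\sqrt\alpha)$. Condition \eqref{eq:LR} excludes active constraints on the whole domain. Moreover, it is never satisfied for the Poisson problem, because $S^*w$ is then continuous and vanishes on $\partial D$.

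Convergence rates under projected source conditions go back to Neubauer \cite{Neu}. Wachsmuth and Wachsmuth \cite{WW} treated non-attainable data and combined a source condition on part of the domain with a measure condition on the rest; see \cite{vD,PW} for refinements and converse results. For fixed $\alpha$, the Lavrentiev error was estimated in \cite{CR}. Karl and P\"orner \cite{KP} admit active state constraints and prove convergence of an augmented Lagrange method whose penalty parameter is coupled to $\alpha$. These works measure the control error in integral norms. We know of no earlier result that decides the question of inactivity without a source condition.

Our main result, Theorem~\ref{thm:main}, does so for the Poisson problem with a Slater point. Suppose that $\bar u$ and $b$ are continuous at a point $x_0\in\overline D$ and that the constraints are strictly inactive near $x_0$. Nothing is assumed about $y_d\in L^2(D)$ or about the active sets elsewhere. For exact data, the constraints remain inactive near $x_0$ for all small $\alpha$ and $\lambda$ if
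\[
\Gamma(x_0)\,\bar u(x_0)<b(x_0),
\]
and this fails under the opposite strict inequality. The factor $\Gamma$ depends only on $D$ and measures the overshoot of a boundary layer. It is $1$ in the interior, it is
\[
G:=1+\frac{e^{-3\pi/4}}{\sqrt2}=1.0670\ldots
\]
where the boundary is $C^1$, and it lies in $[G,2)$ at every boundary point. At interior points, inactivity persists for noise up to a small multiple of $\alpha^{(4+N)/8}$ and can be lost at a large multiple. There we also obtain a uniform error bound that does not involve $\lambda$.

The proof draws on several known ideas. Boundary layers for small control costs were studied by Lions \cite{Lions}, and the one-dimensional profile is that of a beam on an elastic foundation \cite{Het}. We treat the layer on Lipschitz domains by Brownian exit times; compare \cite{Helms} for biharmonic functions. The localization is a local energy argument in the spirit of Bernis \cite{Bernis}. Exponential decay of perturbations is known for other optimization problems \cite{GSW,SAZ}. The difficulty here is that the control bounds may a priori be active everywhere, while the coercivity of the problem is lost as $\alpha\to0$.

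Section 2 collects assumptions and tools. Section 3 extends the error estimate and the inactivity theorem of \cite{LR} for general operators. The boundary layer is analyzed in Section 4, and the main theorem is proved in Section 5. Two examples in Section 6 mark the limits of the results.

\section{Preliminary results}

Pointwise relations between measurable functions are meant almost everywhere. As in \cite{LR}, the state $Su$ is also regarded as a function on $D'$. We assume throughout:
\begin{gather}
S:U\to L^\infty(D')\text{ is bounded},\label{eq:A1}\\
\text{there are }\hat u\in U\text{ and }\tau>0\text{ with }0\le\hat u\le b\text{ and }S\hat u\le\psi-\tau\text{ on }D'.\label{eq:A2}
\end{gather}
Let $\beta=\norm b_\infty>0$ and $\eta=y^\delta-y_d$. The parameters range over
\[
0<\alpha\le1,\qquad0\le\delta\le1,\qquad0\le\lambda\le\lambda_0:=\tau/(2\beta).
\]
Positive constants $c,C$ may change from line to line, but never depend on $\alpha,\lambda,\delta$ or $\eta$. The admissible sets of \eqref{eq:P} and \eqref{eq:Preg} are denoted by $\Uad$ and $\Uad^\lambda$. They are bounded, closed and convex, and $\hat u\in\Uad^\lambda\subset\Uad$. Hence both problems are solvable, the second one uniquely.

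\begin{lemma}\label{lem:mult}
Let $u=u_\alpha^{\lambda,\delta}$. There is a nonnegative $\mu\in L^\infty(D')^*$ with $\norm\mu\le C$ and $\scp\mu{\lambda u+Su-\psi}=0$ such that, whenever $0\le u'\le b$,
\begin{equation}\label{eq:KKT}
\scp{Su-y^\delta}{S(u'-u)}+\alpha\scp u{u'-u}+\scp\mu{(\lambda+S)(u'-u)}\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi-\lambda\hat u-S\hat u\ge\tau/2$ is an interior point of the positive cone of $L^\infty(D')$. The multiplier rule for convex programs with a Slater point \cite[Section 8.3]{Lue} therefore yields $\mu\ge0$ with complementarity and \eqref{eq:KKT}. The choice $u'=\hat u$ gives $\frac\tau2\norm\mu=\frac\tau2\scp\mu1\le C$.
\end{proof}

For the Poisson problem we write $A=S^{-1}=-\Delta$, with domain
\[
V=\{\xi\in H_0^1(D)\mid\Delta\xi\in L^2(D)\}.
\]
Functions in $V$ are continuous on $\overline D$ and vanish on $\partial D$, and \eqref{eq:A1} holds \cite{Sta}. Multiplication by a function in $C_c^\infty(\RR^N)$ preserves $V$. We put
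\[
h=\alpha^{1/4},\qquad d(x)=\operatorname{dist}(x,\partial D).
\]

\begin{lemma}
All $\xi\in V$ satisfy
\begin{align}
\norm\xi_\infty&\le C\norm\xi^{1-N/4}\norm{A\xi}^{N/4},\label{eq:agmon}\\
\norm\xi^2&\le2\int_{\{d\ge h\}}\xi^2+C\alpha\norm{A\xi}^2.\label{eq:strip}
\end{align}
\end{lemma}
\begin{proof}
By the maximum principle, the kernel of $(I+\ell^2A)^{-1}$ is dominated by the corresponding kernel on $\RR^N$. The latter has $L^2$-norm $C\ell^{-N/2}$ because $N\le3$. Thus $\norm\xi_\infty\le C\ell^{-N/2}(\norm\xi+\ell^2\norm{A\xi})$, and $\ell^2=\norm\xi/\norm{A\xi}$ gives \eqref{eq:agmon}. Hardy's inequality yields
\[
\int_{\{d<h\}}\xi^2\le Ch^2\norm{\nabla\xi}^2\le Ch^2\norm\xi\norm{A\xi},
\]
and \eqref{eq:strip} follows by Young's inequality.
\end{proof}

\section{Error estimates for the joint regularization}

In this section $S$ is a general operator. We estimate the total error in one step, combining the Slater argument of \cite{CR} with the treatment of source conditions in \cite{Neu,WW}. For $\lambda=0$ the estimate is known from these works.

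\begin{theorem}\label{thm:error}
Let $\bar u$ solve \eqref{eq:P}, and put $\rho=\norm{S\bar u-y_d}$ and $u=u_\alpha^{\lambda,\delta}$. Then
\begin{equation}\label{eq:state}
\norm{S(u-\bar u)}^2\le C(\alpha+\delta^2+\lambda^2+\rho\lambda).
\end{equation}
If $\bar u=P_{\Uad}(S^*w)$ for some $w\in Y$, then
\begin{equation}\label{eq:total}
\norm{S(u-\bar u)}^2+\alpha\norm{u-\bar u}^2\le C(\alpha^2+\delta^2+\lambda^2+\rho\lambda).
\end{equation}
If $\bar u\in\Uad^\lambda$, the terms containing $\lambda$ can be omitted.
\end{theorem}
\begin{proof}
Put $k=(\lambda\beta/\tau)(\hat u-\bar u)$, or $k=0$ if $\bar u\in\Uad^\lambda$. Then $\bar u+k\in\Uad^\lambda$ and $\norm k\le C\lambda$. With $e=S(u-\bar u)$, optimality of $u$ gives
\[
\scp{e+S\bar u-y_d-\eta}{Sk-e}+\alpha\scp u{k-(u-\bar u)}\ge0.
\]
Since $u\in\Uad$, optimality of $\bar u$ gives $\scp{S\bar u-y_d}e\ge0$. Consequently,
\[
\norm e^2+\alpha\norm{u-\bar u}^2\le\delta\norm e+C\norm k(\norm e+\rho+\delta+\alpha)-\alpha\scp{\bar u}{u-\bar u}.
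\]
The last term is at most $C\alpha$. Under the source condition we have $\scp{S^*w-\bar u}{u-\bar u}\le0$, so it is at most $\alpha\norm w\norm e$. Young's inequality finishes the proof.
\end{proof}

The rate $O(\sqrt\alpha)$ of \cite[Theorem 5.3]{LR} thus persists for arbitrary active sets if $\delta+\lambda=O(\alpha)$ and $\rho\lambda=O(\alpha^2)$. Section~\ref{sec:fredholm} shows that the term $\rho\lambda$ is needed. The compactness argument of \cite{LR} now gives a local form of their inactivity theorem.

\begin{theorem}\label{thm:general}
Let $S^*:Y\to L^\infty(D)$ be compact. Let $\bar u$ solve \eqref{eq:P}, with $S\bar u\le\psi-\tau$ on $D'$ and $\bar u=P_{\Uad}(S^*w)$. Put $E=\{0<\bar u<b\}$ and fix $C_0>0$. Then
\[
\norm{u_\alpha^{\lambda,\delta}-\bar u}_{L^\infty(E)}\to0\qquad(\alpha\to0),
\]
uniformly for $\lambda\le\lambda_0$ and $\delta\le C_0\alpha$, and the regularized state constraint is inactive for small $\alpha$.
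\end{theorem}
\begin{proof}
We have $\bar u\in\Uad^\lambda$. In the notation of the last proof, $\norm e\le C\alpha$ and $\norm{u-\bar u}\le C\sqrt\alpha$. By \eqref{eq:A1}, $\lambda u+Su\le\psi-\tau/4$ for small $\alpha$. Hence $u$ and $\bar u$ satisfy the optimality conditions of the problems with control constraints only. In particular $S^*(S\bar u-y_d)=0$ on $E$, and so
\[
u=P_{[0,b]}\bigl(S^*(\eta-e)/\alpha\bigr)\quad\text{on }E.
\]
As $(\eta-e)/\alpha$ is bounded in $Y$, these functions lie in a compact subset of $L^\infty(E)$. Their convergence in $L^2(E)$ is therefore uniform.
\end{proof}

Under \eqref{eq:LR} this recovers the inactivity results \cite[Theorems 4.1 and 4.3]{LR}, with $\delta=O(\alpha)$ in place of $o(\alpha)$. For the Poisson problem we shall remove both the source condition and the global assumption on $S\bar u$.

\section{The boundary layer}

In this section and the next, $S$ is the Poisson operator. Without constraints, the Tikhonov solution for the data $Sf$ is $J_\alpha f$, where $J_\alpha=(I+\alpha A^2)^{-1}$. We define
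\[
v_\alpha=J_\alpha\bar u,\qquad g_\alpha=J_\alpha1,\qquad
\Gamma(x_0)=\limsup_{\alpha\to0,\ D\ni x\to x_0}g_\alpha(x)\quad(x_0\in\overline D).
\]
Both $v_\alpha$ and $g_\alpha$ vanish on $\partial D$. To verify the lower control bound we therefore need estimates relative to $g_\alpha$, and no maximum principle is available for $J_\alpha$.

Let $X_t$ be Brownian motion with generator $\Delta$, started at $x\in D$. Let $T$ and $T_h$ be its exit times from $D$ and from $B_h(x)$. It\^o's formula extends, by mollification and exhaustion of the domain, to functions that are continuous up to the boundary and have a bounded Laplacian. We use two elementary facts.
\begin{enumerate}
\item[(B1)] $T_h$ is independent of $X_{T_h}$, and $\theta_0=|\EE_x e^{iT_h/h^2}|$ is a constant less than $1$.
\item[(B2)] There are $c_0>0$ and $K\ge1$ such that, if $d(x)\le h\le1$, then with probability at least $c_0$ the path leaves $D$ by time $h^2$ and before it leaves $B_{Kh}(x)$.
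\end{enumerate}
The first follows from rotation invariance, scaling, and the absence of atoms in the law of $T_h$. For the second, the exterior cone condition gives $|B_{2h}(x)\setminus D|\ge ch^N$, hence $\PP_x(X_{h^2}\notin D)\ge2c_0$. One then takes $K$ so large that $\PP_x(T_{Kh}\le h^2)\le c_0$.

\begin{lemma}\label{lem:g}
For $x\in D$ we have $g_\alpha(x)=1-\EE_x\cos(T/h^2)$ and
\[
c\,\EE_x\bigl[\min(T/h^2,1)^2\bigr]\le g_\alpha(x)\le2-c.
\]
In particular, $g_\alpha>0$ in $D$, and $g_\alpha\ge c$ on $\{d\ge h\}$.
\end{lemma}
\begin{proof}
The function $\Phi=1-g_\alpha+ih^2Ag_\alpha$ solves $h^2\Delta\Phi+i\Phi=0$ and equals $1$ on $\partial D$. It\^o's formula gives $\Phi(x)=\EE_xe^{iT/h^2}$, which is the representation.

If $d(x)>h$, stopping at $T_h$ and using (B1) gives $|\Phi(x)|\le\theta_0$. If $d(x)\le h$, then $\PP_x(T\le h^2)\ge c_0$. In both cases
\[
\EE_x\cos(T/h^2)\ge-1+c,\qquad 1-\EE_x\cos(1+T/h^2)\ge c.
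\]
The first inequality is the upper bound. The second, together with the Markov property at time $h^2$, yields
\[
g_\alpha(x)\ge\EE_x\bigl[1-\cos(T/h^2);\,T\le h^2\bigr]+c\,\PP_x(T>h^2).
\]
Since $1-\cos t\ge t^2/4$ on $[0,1]$, the lower bound follows. Finally, $T\ge T_h$ if $d(x)\ge h$.
\end{proof}

We call a function \emph{regular} on a ball $B$ if it is continuous on $\overline D\cap\overline B$, vanishes on $\partial D\cap\overline B$, and has a bounded Laplacian in $D\cap B$.

\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item[(i)] For $f\in L^\infty(D)$ we have $\norm{J_\alpha f}_\infty+h^2\norm{\Delta J_\alpha f}_\infty\le C\norm f_\infty$.
\item[(ii)] Let $x\in D$ and $R\ge2h$. Let $\xi$ be real, let $\xi$ and $\Delta\xi$ be regular on $B_R(x)$, and put $f=\alpha\Delta^2\xi+\xi$. Then
\[
|\xi(x)|\le Cg_\alpha(x)\Bigl(\sup|f|+e^{-cR/h}\sup\bigl(|\xi|+h^2|\Delta\xi|\bigr)\Bigr),
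\]
where the suprema are taken over $D\cap B_R(x)$ and $c,C$ depend only on $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Phi=-h^2\Delta\xi+i\xi$ solves $-h^2\Delta\Phi-i\Phi=f$. Let $x'\in D$ with $B_{Kh}(x')\subset B_R(x)$. Let $\sigma$ be the exit time from $B_h(x')$ if $d(x')>h$, and from $D\cap B_{Kh}(x')$ otherwise. Then $\EE_{x'}\sigma\le Ch^2$ and
\[
\Phi(x')=\EE_{x'}\Bigl[e^{i\sigma/h^2}\Phi(X_\sigma)+h^{-2}\int_0^\sigma e^{it/h^2}f(X_t)\,dt\Bigr].
\]
Using (B1) in the first case and (B2) in the second, we obtain
\begin{equation}\label{eq:contract}
|\Phi(x')|\le\theta\sup_{D\cap B_{Kh}(x')}|\Phi|+C\sup|f|,\qquad\theta=\max(\theta_0,1-c_0)<1.
\end{equation}
For $\xi=J_\alpha f$ this holds at all $x'\in D$, and taking the supremum proves (i).

For (ii), let $\Lambda$ denote the expression in large parentheses. We iterate \eqref{eq:contract} $\lfloor(R-h)/(Kh)\rfloor$ times and use the equation for $\xi$. This gives
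\[
|\xi|+h^2|\Delta\xi|+h^4|\Delta^2\xi|\le C\Lambda\quad\text{on }D\cap B_h(x).
\]
Now start the path at $x$ and put $\sigma=\min(T,T_h,h^2)$. It\^o's formula for $\xi(X_t)-t\Delta\xi(X_t)$ yields
\[
\xi(x)=\EE_x\Bigl[\xi(X_\sigma)-\sigma\Delta\xi(X_\sigma)+\int_0^\sigma t\,\Delta^2\xi(X_t)\,dt\Bigr].
\]
The first two terms vanish unless $\sigma<T$, and in that event $|X_\sigma-x|=h$ or $\sigma=h^2$. The Burkholder--Davis--Gundy inequality $\EE_x|X_\sigma-x|^4\le C\,\EE_x\sigma^2$ \cite[Theorem 3.3.28]{KS} therefore shows that $\PP_x(\sigma<T)\le Ch^{-4}\EE_x\sigma^2$. Altogether
\[
|\xi(x)|\le C\Lambda h^{-4}\EE_x\sigma^2\le C\Lambda g_\alpha(x)
\]
by Lemma~\ref{lem:g}.
\end{proof}

\begin{proposition}\label{prop:Gamma}
We have $\Gamma=1$ in $D$ and $G\le\Gamma<2$ on $\partial D$. If $\partial D$ is $C^1$ near $x_0\in\partial D$, then $\Gamma(x_0)=G$. Moreover, for all $x_0\in\partial D$ and $r>0$,
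\begin{equation}\label{eq:liminf}
\liminf_{\alpha\to0}\ \sup_{D\cap B_r(x_0)}g_\alpha\ge G.
\end{equation}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:g} gives $\Gamma<2$. Lemma~\ref{lem:linear}, applied to $g_\alpha-1$ on $B_{d(x)/2}(x)$, gives
\begin{equation}\label{eq:interior}
|g_\alpha(x)-1|\le Ce^{-cd(x)/h}\qquad\text{if }d(x)\ge4h.
\end{equation}
Hence $\Gamma=1$ in $D$.

By scaling, $T/h^2$ has the law of the exit time from $(D-x)/h$ of a path started at the origin. Suppose that, along a sequence, these domains converge to a half-space $H$ with $0\in\overline H$ and $\operatorname{dist}(0,\partial H)=s$. By this we mean that, inside any fixed ball, they eventually lie between arbitrarily small inward and outward translates of $H$. Brownian motion crosses a hyperplane immediately after hitting it, so the exit times converge almost surely. The exit time $T_H$ from $H$ satisfies $\EE e^{iT_H}=e^{-(1-i)s/\sqrt2}$. Thus
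\[
g_\alpha(x)\to1-e^{-s/\sqrt2}\cos(s/\sqrt2).
\]
The maximum of this profile is $G$, attained at $s^*=3\sqrt2\,\pi/4$.

By Rademacher's theorem, $B_r(x_0)$ contains a boundary point $x_1$ with a tangent plane and inner normal $\nu$. The choice $x=x_1+s^*h\nu$ proves \eqref{eq:liminf}, and hence $\Gamma(x_0)\ge G$.

Finally, let $\partial D$ be $C^1$ near $x_0$. Any sequence $x\to x_0$, $h\to0$ has a subsequence with $d(x)/h\to s\in[0,\infty]$. For finite $s$ the rescaled domains converge to a half-space, and for $s=\infty$ we use \eqref{eq:interior}. Hence $\Gamma(x_0)\le G$.
\end{proof}

\section{Activity of the constraints}

Fix $x_0\in\overline D$ and write $D_r=D\cap B_r(x_0)$. Our only hypothesis on $\bar u$ is the following.
\begin{enumerate}
\item[(I)] The functions $\bar u$ and $b$ have representatives that are continuous at $x_0$, and there are $r_0,\tau_0>0$ with
\[
\tau_0\le\bar u\le b-\tau_0\ \text{ on }D_{r_0},\qquad S\bar u\le\psi-\tau_0\ \text{ on }D'\cap D_{r_0}.
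\]
\end{enumerate}
We abbreviate
\[
u=u_\alpha^{\lambda,\delta},\qquad \eps=\delta\,\alpha^{-(4+N)/8}=\delta\,h^{-2-N/2},
\]
so that $\delta\le\eps$. The first step is a local optimality system in which $\lambda$ no longer appears.

\begin{lemma}\label{lem:system}
Assume \textup{(I)}. If $\alpha+\lambda+\delta$ is small enough, then $\lambda u+Su\le\psi-\tau_0/2$ on $D'\cap D_{r_0}$, and there is $q\in V$ with
\begin{equation}\label{eq:system}
u=P_{[0,b]}(q),\qquad\alpha Aq=\eta-S(u-\bar u)\qquad\text{on }D_{r_0/2}.
\end{equation}
Moreover, $\alpha\norm q_\infty\to0$ as $\alpha+\lambda+\delta\to0$, uniformly in $\eta$.
\end{lemma}
\begin{proof}
For $\varphi\in C_c^\infty(D_{r_0})$ and small $t$, the controls $\bar u\pm tA\varphi$ are admissible. Hence $S\bar u=y_d$ on $D_{r_0}$.

By \eqref{eq:state} and \eqref{eq:agmon}, $e=S(u-\bar u)$ tends to zero uniformly. This proves the assertion on the state constraint. By complementarity and positivity, the multiplier $\mu$ of Lemma~\ref{lem:mult} annihilates all bounded functions that vanish outside $D_{r_0}$. Define $p\in U$ by
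\[
\scp pk=\scp{Su-y^\delta}{Sk}+\scp\mu{Sk}\qquad(k\in U).
\]
Then $\norm p\le C$, and $-\Delta p=e-\eta$ in $D_{r_0}$ in the sense of distributions. Variations in \eqref{eq:KKT} that are supported in $D_{r_0}$ show that $u=P_{[0,b]}(-p/\alpha)$ there.

For $\chi\in C_c^\infty(B_{r_0}(x_0))$ and $\xi\in V$ we have
\[
\scp{\chi p}{A\xi}=\scp{e-\eta}{\chi\xi}+\scp p{2\nabla\chi\cdot\nabla\xi+\xi\Delta\chi}.
\]
The right-hand side is bounded by $C\norm{\nabla\xi}$. By the Lax--Milgram lemma and the surjectivity of $A$, the function $\chi p$ belongs to $H_0^1(D)$ and is bounded there. As this holds for every such $\chi$, the equation for $p$ gives $\chi p\in V$ and $\norm{A(\chi p)}\le C$.

Fix $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $B_{r_0/2}(x_0)$. Then $q=-\chi p/\alpha$ satisfies \eqref{eq:system}. At points of $D_{r_0}$ where $u$ is at a bound, (I) gives $-p(u-\bar u)\ge\tau_0|p|$. At the other points $|p|\le\alpha\beta$. Therefore
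\[
\tau_0\norm{\chi p}_{L^1}\le C\alpha-\scp{\chi p}{u-\bar u}=C\alpha-\scp{A(\chi p)}e\to0.
\]
Since $\chi p$ is bounded in $L^\infty(D)$, it tends to zero in $L^2(D)$, and then uniformly by \eqref{eq:agmon}.
\end{proof}

So far we only know that $q=o(1/\alpha)$, whereas inactivity requires $0<q<b$. To close this gap we compare $q$ with $v_\alpha$. Put
\[
z=q-v_\alpha\in V,\qquad F=u-v_\alpha.
\]
From $\alpha Av_\alpha=S(\bar u-v_\alpha)$ and \eqref{eq:system} we get
\begin{equation}\label{eq:z}
\alpha Az=\eta-SF\quad\text{on }D_{r_0/2}.
\end{equation}

\begin{lemma}\label{lem:decay}
Assume \textup{(I)}, and let $0<r\le r_0/2$ and $m>0$. There are $\kappa,c,C>0$ with the following property. If $\alpha,\lambda,\eps\le\kappa$ and
\begin{equation}\label{eq:sign}
Fz\ge0\ \text{ on }D_r,\qquad|F|\ge\min(|z|,m)\ \text{ on }D_r\cap\{d\ge h\},
\end{equation}
then $|z|\le C(e^{-c/h}+\eps)$ on $D_{r/2}$.
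\end{lemma}
\begin{proof}
\emph{Step 1: an energy estimate.} Let $x\in D$ and $B_R(x)\subset B_r(x_0)$, and suppose that $|z|\le M$ on $D\cap B_R(x)$. Choose $\chi\in C_c^\infty(B_R(x))$ with $0\le\chi\le1$, $\chi(x)=1$, $|\nabla\chi|\le C/R$ and $|\Delta\chi|\le C/R^2$. Put
\[
a=\norm{\chi^2Az},\qquad Z=R^{N/2-2}M,\qquad Q=Z+\delta/\alpha.
\]
Integration by parts in $\scp{Az}{\chi^2z}$ gives $R^{-2}\norm{\chi\nabla z}^2\le C(aZ+Z^2)$. By the product rule and Young's inequality,
\[
A(\chi^2z)=\chi^2Az+k_1,\qquad A(\chi^4z)=\chi^2(\chi^2Az+k_2),\qquad\norm{k_1},\norm{k_2}\le\tfrac14a+CZ.
\]
Equation \eqref{eq:z} now yields
\begin{align*}
\int_D\chi^4Fz=\scp{SF}{A(\chi^4z)}&=\scp{\chi^2\eta-\alpha\chi^2Az}{\chi^2Az+k_2}\\
&\le-\alpha a^2+\alpha a\norm{k_2}+\delta(a+\norm{k_2}).
\end{align*}
Since $Fz\ge0$, it follows that
\begin{equation}\label{eq:energy}
\alpha a^2+\int_D\chi^4Fz\le C\alpha Q^2.
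\end{equation}

\emph{Step 2: halving the bound.} Define the length
\[
\ell=h\max(1,M/m)^{1/4}.
\]
On $B_R(x)\cap\{d\ge h\}$, condition \eqref{eq:sign} gives $z^2\le\max(1,M/m)Fz$. Hence \eqref{eq:energy} and \eqref{eq:strip} imply
\[
\norm{A(\chi^2z)}\le CQ,\qquad\norm{\chi^2z}\le C\ell^2Q.
\]
By \eqref{eq:agmon}, $|z(x)|\le C\ell^{2-N/2}Q$, and so
\[
|z(x)|\le C_1(\ell/R)^{2-N/2}M+C_1\eps\max(1,M/m),
\]
where $C_1$ depends only on $D$. Fix $L$ with $C_1L^{N/2-2}\le1/4$, and require $\kappa\le m/(4C_1)$. We conclude that
\begin{equation}\label{eq:half}
|z(x)|\le M/2\qquad\text{if }R=L\ell\text{ and }M\ge4C_1\eps.
\end{equation}

\emph{Step 3: iteration.} Choose $\gamma\in(0,1]$ with $L\sum_{j\ge0}(2^{-j}\gamma/m)^{1/4}\le r/4$. By Lemmas~\ref{lem:system} and \ref{lem:linear}(i), we have $\norm z_\infty\le\gamma/\alpha$ if $\kappa$ is small. Put
\[
M_j=\max(2^{-j}\gamma/\alpha,\ 4C_1\eps).
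\]
The corresponding lengths satisfy $\ell_j\le h+(2^{-j}\gamma/m)^{1/4}$, because $4C_1\eps\le m$. Let $s_0=r$, $s_{j+1}=s_j-L\ell_j$ and $n=\lfloor r/(4Lh)\rfloor$. Then $s_n\ge r/2$. Induction with \eqref{eq:half} shows that $|z|\le M_j$ on $D_{s_j}$ for $j\le n$. Finally,
\[
M_n\le2^{-n}h^{-4}+4C_1\eps\le C(e^{-c/h}+\eps).\qedhere
\]
\end{proof}

We can now prove the main result. The values of $\Gamma$ are given by Proposition~\ref{prop:Gamma}.

\begin{theorem}\label{thm:main}
Consider the Poisson problem on a bounded Lipschitz domain in $\RR^N$, $N\in\{2,3\}$, with $y_d\in L^2(D)$ and the Slater condition \eqref{eq:A2}. Let $x_0\in\overline D$ satisfy \textup{(I)}. Write $u=u_\alpha^{\lambda,\delta}$ and $\eps=\delta\alpha^{-(4+N)/8}$.
\begin{enumerate}
\item[(a)] Let $\Gamma(x_0)\bar u(x_0)<b(x_0)$, which always holds if $x_0\in D$. Then there are $r,\kappa,c,C>0$ such that, for all $\alpha,\lambda,\eps\le\kappa$,
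\begin{gather*}
\lambda u+Su\le\psi-c\ \text{ on }D'\cap D_r,\qquad u\le b-c\ \text{ on }D_r,\\
u\ge c\,g_\alpha>0\ \text{ on }D_r\cap\{d\ge\alpha^{1/4}\}.
\end{gather*}
If $\delta=0$ or $x_0\in D$, the lower bound holds on all of $D_r$, so no constraint is active there. Moreover,
\begin{equation}\label{eq:local}
\norm{u-v_\alpha}_{L^\infty(D_r)}\le C\bigl(e^{-c\alpha^{-1/4}}+\eps\bigr).
\end{equation}
\item[(b)] Let $\Gamma(x_0)\bar u(x_0)>b(x_0)$. For every $r>0$ there are $\kappa>0$ and a sequence $\alpha_n\to0$ such that $u=b$ on a subset of $D_r$ of positive measure whenever $\alpha=\alpha_n$ and $\lambda,\eps\le\kappa$. If in addition $G\bar u(x_0)>b(x_0)$, this holds for all $\alpha\le\kappa$.
\item[(c)] Let $x_0\in D$. For every $r>0$ there are $\kappa,C>0$ with the following property. If $\alpha,\lambda,\delta\le\kappa$ and $\eps>C$, then for some data with $\norm{y^\delta-y_d}=\delta$ a control constraint is active on a subset of $D_r$ of positive measure.
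\end{enumerate}
\end{theorem}
\begin{proof}
Write $u_0=\bar u(x_0)$ and $b_0=b(x_0)$. We apply both parts of Lemma~\ref{lem:linear} to $J_\alpha(\bar u-u_0)=v_\alpha-u_0g_\alpha$. For $2h\le r$ this gives
\[
|v_\alpha-u_0g_\alpha|\le Cg_\alpha\Bigl(\sup_{D_{2r}}|\bar u-u_0|+e^{-cr/h}\Bigr)\quad\text{on }D_r,
\]
with constants independent of $r$. Thus, given $0<\vartheta<u_0/2$, every sufficiently small $r\le r_0/2$ has the property that, for small $\alpha$,
\begin{equation}\label{eq:relative}
|v_\alpha-u_0g_\alpha|\le\vartheta g_\alpha,\qquad|b-b_0|\le\vartheta\qquad\text{on }D_r.
\end{equation}
In particular $v_\alpha\ge u_0g_\alpha/2>0$ on $D_r$. By Lemma~\ref{lem:g} there is $m\in(0,\vartheta]$, independent of $\alpha$, with $v_\alpha\ge m$ on $D_r\cap\{d\ge h\}$.

(a) Choose $\vartheta$ with $(u_0+\vartheta)(\Gamma(x_0)+\vartheta)\le b_0-2\vartheta$. For small $r$ and $\alpha$ we have $g_\alpha\le\Gamma(x_0)+\vartheta$ on $D_r$, and hence $0<v_\alpha\le b-\vartheta$ there. Consequently
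\[
F=P_{[0,b]}(v_\alpha+z)-v_\alpha
\]
lies between $0$ and $z$ and satisfies \eqref{eq:sign}. Lemma~\ref{lem:decay} gives
\[
|u-v_\alpha|\le|z|\le C(e^{-c/h}+\eps)\quad\text{on }D_{r/2}.
\]
For small $\kappa$ this implies $u\le b-\vartheta/2$ on $D_{r/2}$ and $u\ge u_0g_\alpha/4$ on $D_{r/2}\cap\{d\ge h\}$. If $x_0\in D$ and $r,\kappa$ are small, the last set is all of $D_{r/2}$. The state constraint was treated in Lemma~\ref{lem:system}.

Now let $\delta=0$. By \eqref{eq:z}, $\alpha\Delta z=SF$ on $D_r$, where $SF\in V$ and $\norm F_\infty\le C$. Thus $z$ and $\Delta z$ are regular on $B_{r/2}(x_0)$, and on $D_{r/2}$ we have
\[
|\alpha\Delta^2z+z|=|z-F|\le Ce^{-c/h},\qquad|z|+h^2|\Delta z|\le Ch^{-2}.
\]
Lemma~\ref{lem:linear}(ii) with $R=r/4$ yields $|z|\le Ce^{-c/h}g_\alpha$ on $D_{r/4}$. Hence $u\ge v_\alpha-|z|\ge u_0g_\alpha/4$ on $D_{r/4}$ for small $\alpha$. Replacing $r$ by $r/4$ proves (a).

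(b) Here necessarily $x_0\in\partial D$. Let $\Gamma^*=\Gamma(x_0)$ for the first assertion and $\Gamma^*=G$ for the second. Choose $\vartheta$ with $(u_0-\vartheta)(\Gamma^*-\vartheta)\ge b_0+2\vartheta$, and decrease $r$ so that \eqref{eq:relative} holds.

Suppose that $u<b$ almost everywhere on $D_r$. Then $u=\max(q,0)$ there, so $F=\max(z,-v_\alpha)$ satisfies \eqref{eq:sign} and $|F|\le|z|$. For small $\kappa$ and $\alpha,\lambda,\eps\le\kappa$, Lemma~\ref{lem:decay} gives $|u-v_\alpha|\le\vartheta$ on $D_{r/2}$. Hence
\[
(u_0-\vartheta)g_\alpha\le v_\alpha\le b_0+2\vartheta,
\]
and therefore $g_\alpha\le\Gamma^*-\vartheta$ on $D_{r/2}$. If $\Gamma^*=\Gamma(x_0)$, this is false along a sequence $\alpha_n\to0$, by the definition of $\Gamma$. If $\Gamma^*=G$, it is false for all small $\alpha$, by \eqref{eq:liminf}.

(c) We may assume that $r\le r_0/2$ and $B_r(x_0)\subset D$. Fix $0\ne\varphi\in C_c^\infty(B_1(0))$. For $h<r$ put
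\[
\varphi_h(x)=\varphi\bigl((x-x_0)/h\bigr),\qquad\eta=\delta A\varphi_h/\norm{A\varphi_h}.
\]
If $0<u<b$ almost everywhere on $D_r$, then $q=u$ there. Testing \eqref{eq:system} with $A\varphi_h$ gives
\[
c\,\delta h^{N/2-2}=\scp\eta{A\varphi_h}=\alpha\scp u{A^2\varphi_h}+\scp{u-\bar u}{\varphi_h}\le Ch^N.
\]
This means that $\eps\le C$.
\end{proof}

If the hypotheses of (a) hold at every point of $\overline D$, a finite covering shows that, for exact data and small $\alpha,\lambda$, no constraint is active anywhere. This is the conclusion sought in \cite{LR}. On any Lipschitz domain, the condition involving $\Gamma$ is implied by $2\bar u\le b$ on $\partial D$.

At interior points we also obtain a rate for the total error.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $x_0\in D$. Let $\bar u$ be of class $C^{j,\gamma}$ near $x_0$, where $0<\gamma\le1$ and $s=j+\gamma\le4$. Then there are $r,\kappa,C>0$ such that
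\[
\norm{u_\alpha^{\lambda,\delta}-\bar u}_{L^\infty(D_r)}\le C\bigl(\alpha^{s/4}+\delta\alpha^{-(4+N)/8}\bigr)\qquad\text{for }\alpha,\lambda,\eps\le\kappa.
\]
The choice $\alpha=\delta^{8/(2s+4+N)}$ gives the order $\delta^{2s/(2s+4+N)}$, even for fixed $\lambda\le\kappa$.
\end{corollary}
\begin{proof}
Take $\chi\in C_c^\infty(D)$ with $\chi=1$ near $x_0$ and $\chi\bar u\in C^{j,\gamma}$. Let $f_h$ be the convolution of $\chi\bar u$ with a smooth kernel supported in $B_h(0)$, obtained by scaling a kernel of integral one whose moments of orders $1,2,3$ vanish. For small $h$ we have $f_h\in C_c^\infty(D)$, and Taylor's formula gives
\[
\norm{f_h-\chi\bar u}_\infty+\alpha\norm{\Delta^2f_h}_\infty\le Ch^s.
\]
Now $v_\alpha-f_h=J_\alpha(\bar u-f_h-\alpha\Delta^2f_h)$, and the argument of $J_\alpha$ is bounded on $D$ and of order $h^s$ near $x_0$. By Lemma~\ref{lem:linear}, $|v_\alpha-\bar u|\le Ch^s$ near $x_0$. It remains to add \eqref{eq:local}.
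\end{proof}

\section{Two special cases}

\subsection{An elliptic problem with constant solution}

Consider the Poisson problem with $y_d=S1$, a constant bound $b>1$, and $\psi$ so large that the state constraint is never active. Then $\bar u=1$, and (I) holds at every point of $\overline D$.

Let $\partial D$ be $C^1$ and $\delta=0$. If $b>G$, all constraints are inactive for small $\alpha$ and $\lambda$. If $1<b<G$, the upper bound is active for all small $\alpha$ and $\lambda$. Every hypothesis of \cite[Theorem 4.1]{LR} holds here except the source condition, so that condition cannot simply be deleted.

The threshold can be larger at corners. Let $x_0$ be a vertex of a polygon. The rescaled domains converge to a sector. Seen from the point on its bisector at distance $\sqrt2\pi$ from the sides, the sector tends to a strip as its angle tends to zero. The exit time from this strip satisfies $\EE e^{iT}=1/\cosh(\pi-i\pi)=-1/\cosh\pi$. Since $1+1/\cosh\pi=1.086\ldots>G$, we have $\Gamma(x_0)>G$ for all sufficiently small angles.

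For noisy data, the layer $\{d<\alpha^{1/4}\}$ has to be excluded from the lower bound in Theorem~\ref{thm:main}(a). To see this, let $\partial D$ be smooth and $b>G$. If no constraint is active, then
\[
u=g_\alpha+S(\alpha+S^2)^{-1}\eta.
\]
For fixed $\alpha$ the quotient $g_\alpha/d$ is bounded. The range of $S(\alpha+S^2)^{-1}$ is $V=H^2(D)\cap H_0^1(D)$, which contains functions $\xi$ for which $\xi/d$ is unbounded below. For every $\delta>0$, some $\eta$ of norm $\delta$ would thus make $u$ negative. So a constraint is active, and for small $\alpha,\lambda,\eps$ it can only be the lower bound inside the layer.

\subsection{An integral operator of rank one}\label{sec:fredholm}

The independence of $\lambda$ in Theorem~\ref{thm:main} does not extend to all operators. Let $|D|=1$, $|D'|=s\le1/2$, $Y=L^2(D)$, and let $Su$ be the constant function $\int_Du$. Take $y_d=b=1$ and $\psi=1/2$. Then $\hat u=0$ is a Slater point, and $\bar u=1/2=S^*(1/2)$ solves \eqref{eq:P} with $\rho=1/2$. We claim that
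\[
u_\alpha^{\lambda,0}=u^*:=a\mathbf 1_{D\setminus D'},\quad a=\frac1{2-2s},\qquad\text{if }\alpha\le\tfrac14\text{ and }4\alpha s\le\lambda.
\]
Clearly $u^*\in\Uad^\lambda$. For $u\in\Uad^\lambda$ put $t=\int_{D'}u$. Averaging the constraint over $D'$ gives $\frac12-\int_Du\ge\lambda t/s$. Since $a\le1$, we find
\begin{align*}
\scp{Su^*-y_d}{S(u-u^*)}+\alpha\scp{u^*}{u-u^*}&=\Bigl(\frac12-\alpha a\Bigr)\Bigl(\frac12-\int_Du\Bigr)-\alpha at\\
&\ge\Bigl(\frac\lambda{4s}-\alpha\Bigr)t\ge0,
\end{align*}
which proves the claim.

For $0<\lambda\le2\alpha$ and $s=\lambda/(4\alpha)$ we obtain $\alpha\norm{u^*-\bar u}^2\ge\lambda/16$. The constant in \eqref{eq:total} is independent of $s$, so the term $\rho\lambda$ has the right order on this family. For $s=1/2$ and $\lambda\ge2\alpha$ we obtain $u^*=b$ on $D\setminus D'$, although (I) holds at every interior point of this set.

\section*{Conclusion}

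For the Poisson problem with a Slater point, strict inactivity near a point of continuity of $\bar u$ and $b$ is inherited by the regularized solutions according to a local rule. In the interior it is always inherited, up to noise of order $\alpha^{(4+N)/8}$. At the boundary, for exact data, the upper bound must leave room for the overshoot factor $\Gamma$. Source conditions, distant active sets and the ratio of the two parameters play no role. We have not decided the borderline case $\Gamma(x_0)\bar u(x_0)=b(x_0)$. For general operators our inactivity result still needs a source condition and an inactive state constraint, and the examples show that neither can simply be dropped.

\end{document}
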